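# A Truncated Log-Partition Function Governs Mean-Baseline Policy Mirror Descent: Sharp Rates for LLM Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

PMD-mean is the variant of policy mirror descent (PMD) that replaces the log-partition function by the mean reward. Xu, Lu, Yu and Zhao (2026) showed that this replacement adds a $\chi^2$ penalty, whose weight is set by an implicit multiplier $\lambda$. Their upper and lower bounds on $\lambda$ can both be off by unbounded factors.

We determine $\lambda$ within a factor of $10$, for every reward distribution and every temperature, by a truncated log-partition function. We then determine the worst-case iteration complexity of PMD-mean up to universal constants. It exceeds that of exact PMD by an additive term that does not depend on the temperature.

With $n$ rollouts, we prove an $O(1/n)$ one-step bound in squared Hellinger distance without assuming bounded log-ratios. For binary rewards, PMD-mean with two rollouts per prompt attains the minimax rollout complexity among methods with a fixed group size, up to logarithmic factors.

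## 1 Introduction

Many reinforcement learning (RL) methods for post-training large language models (LLMs) improve the reward while staying close to the current policy. Policy mirror descent (Geist et al., 2019) measures closeness by the KL divergence. Its exact update involves a partition function, which is hard to estimate from a few rollouts.

The Kimi Team (2025) avoids this estimate by regressing log-probability ratios on mean-centered rewards. Xu et al. (2026) named this method PMD-mean. Their main theorem expresses its population update through the Lambert-$W$ function and a multiplier $\lambda$. They deduce that, at temperature $\tau$, the update solves a subproblem with an extra $\chi^2$ penalty of weight $\lambda/(2\tau)$. They also prove a one-step finite-sample guarantee for a single prompt.

That theorem identifies the size of $\lambda$ only for binary rewards with a fixed pass rate, as $\tau\to0$ or $\tau\to\infty$. Later work determined the sign of the multiplier for other baselines (Sakhi et al., 2026) and proved polynomial convergence bounds for softmax linear policies (Huang et al., 2026). We ask for matching upper and lower bounds:

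> *How strong is the implicit regularization of PMD-mean, and what does it cost in iterations and in rollouts?*

**Our results.** The multiplier is governed by the log-partition function of a *truncated* advantage, together with a charge for the part that was cut off. This exposes a square-root regime on hard prompts that neither of the known limits describes.

The regularization has a price: for general rewards, no choice of temperature gives convergence in a bounded number of steps. It also has a statistical benefit. The residual of the regression contributes a weighted likelihood term to the loss, and this term yields fast rates.

**Contributions.**

- **Strength of the regularization.** Theorem 3.1 gives $\lambda$ within a factor of $10$ in all regimes, sharpening Theorem 3.1 of Xu et al.
- **Iteration complexity.** Theorem 4.1 gives matching upper and lower bounds, jointly in the temperature, the initial probability of optimal responses, and the accuracy.
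- **One-step improvement.** Theorem 4.3 removes the boundedness assumption from Theorem 4.6 of Xu et al. For binary rewards with pass rate $p$, it lowers the number of rollouts sufficient for error $\varepsilon$ from order $p^{-3}\varepsilon^{-4}$ to order $p^{-1}\varepsilon^{-1}$, up to logarithmic and class-size factors.
- **Rollout complexity.** Theorems 4.4 and 4.5 give nearly matching bounds for a full training run over a distribution of prompts.

## 2 Preliminaries

Prompts $x$ are drawn from $\mathcal D$, responses lie in a finite set $\mathcal Y$, and rewards satisfy $r(x,y)\in[0,1]$. The policies used by PMD have full support. We write $J(\pi)$ for the expected reward, $v_+=\max\{v,0\}$, and $\log_+v=(\log v)_+$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Until Section 4.3 we fix one prompt and drop it from the notation. Let $r^\star=\max_y r(y)$ and let $\mathcal Y^\star$ be the set of maximizers. Expectations and variances of functions of $y$ are taken under the current policy $\pi_t$.

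**Exact PMD.** For $\tau>0$, exact PMD sets $\pi_{t+1}\propto\pi_te^{r/\tau}$. Xu et al. call the method that fits this target PMD-part.

**PMD-mean.** Let $\Delta=r-J(\pi_t)$ and $z=\Delta/\tau$. The ideal PMD-mean update $\pi^\star_{t+1}$ minimizes

$$
\mathcal L(\pi)=\tfrac12\,\mathbb E\Big[\Big(\log\frac{\pi}{\pi_t}-z\Big)^2\Big]
$$

over all policies. Write $\rho=\pi^\star_{t+1}/\pi_t$. Theorem 3.1 of Xu et al. (2026) states that, for a unique $\lambda\ge0$ and $\kappa=\lambda/\tau^2$,

$$
\log\rho(y)+\kappa\rho(y)=z(y)\quad\text{for all }y,\qquad \mathbb E\rho=1. \tag{1}
$$

In particular $\kappa\rho=W(\kappa e^z)$, where $W$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$. With $A=\mathbb Ee^z$ and $B=\mathbb Ee^{2z}$, the same theorem gives

$$
\tau^2\,\frac{A(A-1)}{B}\le\lambda\le\tau^2\log A. \tag{2}
$$

We use the following consequences of (1). Appendix A.1 verifies them, as well as (1) itself.

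**Lemma 2.1 (Basic identities).** *Let $\mu=\lambda/\tau$, $M=\max_y\rho(y)$, $g=r^\star-J(\pi_t)$ and $\psi(v)=v-1-\log v$.*

*(a) $\kappa=\mathrm{KL}(\pi_t\,\|\,\pi^\star_{t+1})=\mathbb E\psi(\rho)$.*

*(b) $J(\pi^\star_{t+1})-J(\pi_t)\ge\mu$.*

*(c) The ratio $\rho$ is an increasing function of the reward, $1\le M\le1/\pi_t(\mathcal Y^\star)$, and $g=\tau\log M+\mu M$. In particular, $\mu M\le g\le1$.*

*(d) For every $y$,*

$$
r^\star-r(y)=\tau\log\frac{M}{\rho(y)}+\mu M\Big(1-\frac{\rho(y)}M\Big).
$$

## 3 Strength of the Implicit Regularization

### 3.1 Two-Sided Characterization of the Multiplier

By (1), the ratio $\rho$ grows exponentially in $z$ until it is about $1/\kappa$, and linearly afterwards. The moments $A$ and $B$ treat all advantages exponentially, so they overweight rare high rewards. We instead split the advantage at a level $h\ge0$ and define

$$
Z_h=\mathbb E\,e^{\min\{z,h\}},\qquad G_h=\mathbb E\,(z-h)_+.
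$$

**Theorem 3.1 (Multiplier of PMD-mean).** *For every $\pi_t$, every reward function and every $\tau>0$,*

$$
\frac{\tau^2\Lambda}{10}\le\lambda\le\tau^2\Lambda,
\qquad\text{where}\qquad
\Lambda=\inf_{h\ge0}\Big\{\log_+Z_h+G_h+\sqrt{G_h}\Big\}.
$$

The proof is in Appendix A.2. The upper bound in (2) is the case $h\ge\max z$, in which nothing is truncated. Optimizing the single number $h$ makes the bound tight on every instance.

### 3.2 Three Regimes

We can also identify leading constants. The first two statements below extend the binary limits of Xu et al. to all rewards, with explicit errors. The third describes a further regime.

**Proposition 3.2 (Leading constants).**

*(a) For all rewards and all $\tau>0$,*

$$
\big|\lambda/\tau-\mathbb E\Delta_+\big|\le\sqrt{\tau\,\mathbb E\Delta_+}.
$$

*If $r$ is not constant, then $\pi^\star_{t+1}\to\pi_t\Delta_+/\mathbb E\Delta_+$ as $\tau\to0$.*

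*(b) For all rewards and all $\tau>0$,*

$$
\frac{\mathrm{Var}(r)}{2+3/\tau}\le\lambda\le\frac{e^{1/\tau}}{2}\,\mathrm{Var}(r).
$$

*(c) Let $r\in\{0,1\}$ and $p=J(\pi_t)$. If $\tau\to0$, $p/\tau\to0$ and $\tau\log(1/p)\to0$, then*

$$
\lambda\sim\tau^{3/2}\sqrt p,\qquad J(\pi^\star_{t+1})\sim\sqrt{p/\tau}.
$$

The proof is in Appendix A.3. Part (c) concerns prompts whose pass rate is well below the temperature. For example, $p=\tau^3$ gives $\lambda\sim\tau^3$. The two sides of (2) are then asymptotic to $\tau^5$ and $\tau$, and the fixed-$p$ formula $\tau p(1-p)$ would predict $\tau^4$.

## 4 Consequences for Convergence

### 4.1 Ideal Iteration Complexity

For binary rewards with a fixed pass rate, both PMD-mean and PMD-part converge in one step as $\tau\to0$. By Proposition 3.2(a), however, the limiting PMD-mean update keeps every above-average response. We now quantify the delay that this causes.

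Run the ideal update $\pi_{t+1}=\pi^\star_{t+1}$ and let $g_t=r^\star-J(\pi_t)$. Let $T^\star(\tau,L,\varepsilon)$ be the supremum of $\min\{T:g_T\le\varepsilon\}$ over all finite instances with $\pi_0(\mathcal Y^\star)\ge e^{-L}$.

**Theorem 4.1 (Iteration complexity of PMD-mean).** *Let $\tau>0$ and $L\ge1$. If $\pi_0(\mathcal Y^\star)\ge e^{-L}$, then for all $T\ge1$,*

$$
g_T\le\frac{2\tau L}{T}+\big(1-e^{-2L/T}\big)^{T/2}. \tag{3}
$$

*Moreover, for $0<\varepsilon\le1/4$ and $\ell=\log(1/\varepsilon)$,*

$$
T^\star(\tau,L,\varepsilon)\asymp\frac{\tau L}{\varepsilon}+\Phi,
\qquad
\Phi=\frac{\max\{L,\ell\}}{1+|\log(L/\ell)|}. \tag{4}
$$

The proof is in Appendix B.1.

For comparison, the $T$-th iterate of exact PMD maximizes $J(\pi)-(\tau/T)\,\mathrm{KL}(\pi\,\|\,\pi_0)$. Comparing it with $\pi_0(\cdot\mid\mathcal Y^\star)$ gives the standard bound $g_T\le\tau L/T$. Thus $\Phi$ is the additional worst-case cost of the mean-reward approximation. It grows as $L/\log L$ for fixed $\varepsilon$, and as $\ell/\log\ell$ for fixed $L$.

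### 4.2 One-Step Policy Improvement

We next take the sampling model of Xu et al. Given $n\ge2$ independent rollouts $y_1,\dots,y_n\sim\pi_t$, the leave-one-out loss is

$$
\widehat{\mathcal L}(\pi)=\frac1{2n}\sum_{i=1}^n\bigg(\log\frac{\pi(y_i)}{\pi_t(y_i)}-\frac1\tau\Big(r(y_i)-\frac1{n-1}\sum_{j\ne i}r(y_j)\Big)\bigg)^2. \tag{5}
$$

**Assumption 4.2 (Realizable approximate minimization).** The class $\Pi_t$ is finite, is chosen before the samples of step $t$ are drawn, and contains $\pi^\star_{t+1}$. The next policy $\pi_{t+1}\in\Pi_t$ satisfies $\widehat{\mathcal L}(\pi_{t+1})\le\min_{\Pi_t}\widehat{\mathcal L}+\epsilon_{\rm opt}$.

These are Assumptions 4.1, 4.2 and 4.4 of Xu et al. We do not need their Assumption 4.3, which bounds the log-ratios of all policies in the class. Let $H^2(\pi,\pi')=\sum_y\big(\sqrt{\pi(y)}-\sqrt{\pi'(y)}\big)^2$.

**Theorem 4.3 (Fast one-step rate).** *Suppose Assumption 4.2 holds and $r$ is not constant. Let $H=H(\pi_{t+1},\pi^\star_{t+1})$. Then*

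$$
\sqrt{1-J(\pi_{t+1})}\le\sqrt{1-J(\pi^\star_{t+1})}+H, \tag{6}
$$

*and, in expectation over the rollouts,*

$$
\mathbb EH^2\le\frac{2M\log|\Pi_t|+2+3/\tau}{n}+\frac{\epsilon_{\rm opt}}\kappa .
$$

*If $\delta\in(0,1)$ and $n\,\mathrm{Var}(r)\ge\log(4/\delta)$, then with probability at least $1-\delta$,*

$$
H^2\le\frac{2M\log(2|\Pi_t|/\delta)+(6+9/\tau)\log(4/\delta)}{n}+\frac{\epsilon_{\rm opt}}\kappa .
$$

The proof is in Appendix B.2. Since $M\le1/\pi_t(\mathcal Y^\star)$, the class-size term is bounded uniformly in the temperature.

To compare rates, take binary rewards with $p=J(\pi_t)\le1/2$, small $\tau$, and $\epsilon_{\rm opt}=0$. Equation (1) gives $1-J(\pi^\star_{t+1})\le e^{-p/\tau}$. At constant confidence and for $n\gtrsim1/p$, we obtain

$$
1-J(\pi_{t+1})\le2e^{-p/\tau}+O\Big(\frac{\log(2|\Pi_t|)}{pn}+\frac1{\tau n}\Big).
$$

Theorem 4.6 of Xu et al., refined by their Lemma 4.12, has the error term

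$$
\widetilde O\bigg(\frac1\tau\sqrt{\frac{\log|\Pi_t|}{pn}}+\frac1\tau\Big(\frac pn\Big)^{1/4}\bigg).
$$

With $\tau=p/\log(4/\varepsilon)$, our bound reaches error $\varepsilon$ at $n=\widetilde O\big(\log|\Pi_t|/(p\varepsilon)\big)$. The earlier bound needs $n$ of order $\log|\Pi_t|/(p^3\varepsilon^2)+1/(p^3\varepsilon^4)$.

### 4.3 Rollout Complexity over Many Prompts

In practice each prompt receives only a few rollouts, so its baseline is never estimated accurately. At each step, we now draw $N$ fresh prompts from $\mathcal D$ and $K\ge2$ rollouts per prompt. The loss $\widehat{\mathcal L}$ is the average of the $N$ losses (5), each with $n=K$. The ideal update is applied prompt by prompt.

Let $\mathcal Y_x^\star$ be the set of optimal responses to $x$, and let $J^\star=\mathbb E_x\max_yr(x,y)$. Following Huang et al. (2026), we measure the initial policy by its response coverage

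$$
C=\mathbb E_{x\sim\mathcal D}\big[1/\pi_0(\mathcal Y^\star_x\mid x)\big].
$$

We say that the reward has *margin* $\gamma\in(0,1]$ if every suboptimal response is at least $\gamma$ below the optimum for its prompt. Binary rewards have margin $1$.

**Theorem 4.4 (Last-iterate guarantee).** *Let $0<\tau\le1$ and let the reward have margin $\gamma$. Suppose Assumption 4.2 holds at every step, with $\log|\Pi_t|\le d$. Set*

$$
\omega=\Big(\frac2\tau+\frac1{\tau^2K}\Big)\frac dN+\epsilon_{\rm opt}.
$$

*Then, in expectation over the training run,*

$$
\mathbb E\big[J^\star-J(\pi_T)\big]\lesssim Ce^{-\gamma T/16}+\frac{\sqrt{C\omega}}\gamma+\frac{T\omega}{\gamma^2}.
$$

The proof is in Appendix B.3. No coverage condition is imposed on the later iterates or on the other members of $\Pi_t$.

For binary rewards, $d\ge1$ and $\varepsilon\le1/2$, take $\tau=1$, $K=2$, $T\asymp\log(C/\varepsilon)$, $N\asymp Cd/\varepsilon^2$ and $\epsilon_{\rm opt}\lesssim\varepsilon^2/C$. With suitable constants the expected error is at most $\varepsilon$, and the total number of rollouts is

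$$
NKT\lesssim\frac{Cd}{\varepsilon^2}\log\frac C\varepsilon. \tag{7}
$$

To assess (7), suppose that the learner knows a finite class $\mathcal R$ of binary rewards containing $r$. Let $\Pi_t$ consist of the ideal updates of $\pi_t$ under the members of $\mathcal R$. Exact minimization then satisfies Assumption 4.2, so (7) holds whenever $\log|\mathcal R|\le d$.

A *fixed-group learner* receives a predetermined number of independent prompts from $\mathcal D$. For each one, it observes the rewards of $K$ responses that it chooses, possibly adaptively. It may use any fixed $K\ge1$ and output any policy.

**Theorem 4.5 (Minimax lower bound).** *Let $C\ge2$, $0<\varepsilon\le1/16$ and $d\ge\log(C/\varepsilon)$. There exist $\mathcal D$, $\pi_0$ and a binary class $\mathcal R$, with $\log|\mathcal R|\le d$ and coverage at most $C$ for each $r\in\mathcal R$, such that the following holds. Every fixed-group learner with expected error at most $\varepsilon$ for all $r\in\mathcal R$ uses a total number of rollouts*

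$$
n\gtrsim\frac{Cd}{\varepsilon^2\log(C/\varepsilon)}.
$$

The proof is in Appendix B.4. Hence PMD-mean with groups of two is optimal in this model, up to a factor $O(\log^2(C/\varepsilon))$. The lower bound does not cover methods that give larger groups to harder prompts.

## 5 Related Work

**Implicit regularization of squared losses.** The closest work is Xu et al. (2026). The equation (1), its KL–$\chi^2$ interpretation and the population excess-loss identity in Appendix A.1 are theirs. The upper bound in Theorem 3.1 adds a truncation step to their Jensen argument. The mixed regularizer appeared earlier in $\chi$PO (Huang et al., 2025).

Sakhi et al. (2026) derive Lambert targets for general advantages. They characterize the sign of the multiplier and force it to be at least one by shifting the baseline. They also interpret the squared loss as a penalized weighted likelihood. Theorem 3.1 supplies the magnitude of the multiplier for the unshifted mean baseline.

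**Convergence of PMD.** Tracking the log-probability of optimal responses is standard in mirror descent (see Agarwal et al., 2021; Huang et al., 2026). We combine this with Lemma 2.1(b) to obtain (3).

Huang et al. (2026) prove that several algorithms, including the mean-baseline Kimi method, converge with polynomially many samples and gradient steps for softmax linear policies. Their guarantee accounts for computation, whereas Theorem 4.4 uses a margin and Assumption 4.2, so neither result implies the other. Gao et al. (2024) and Cao et al. (2026) analyze pairwise or variance-type losses, which cancel the normalizer. Cao et al. obtain $n^{-1/2}$ bounds under all-policy coverage and bounded log-ratios, and a single-policy guarantee after shifting the baseline.

The rate $\sqrt{Cd/n}$ is familiar from pessimistic offline methods such as $\chi$PO. Our contribution is that the unmodified PMD-mean loss attains it up to logarithms. We know of no earlier matching bounds on the iterations or rollouts of PMD-mean.

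**Proof techniques.** Our exponential-moment arguments follow the analysis of likelihood estimators (Zhang, 2006) and the central condition for fast rates (van Erven et al., 2015). The form of $\Lambda$ is analogous to the $K$-functionals used by Montgomery-Smith (1990). Theorem 4.5 adapts the usual construction with one independent bandit problem per context (Agarwal et al., 2012).

## 6 Conclusion

We have determined the implicit regularization weight and the worst-case iteration complexity of PMD-mean up to universal constants. For binary rewards and a fixed group size, we have shown that its rollout complexity is minimax optimal up to logarithmic factors.

The finite-sample results assume realizability and approximate minimization of the regression loss, and they do not address the cost of that minimization. The optimal rollout complexity of PMD-mean for rewards without a margin remains open.

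## A Missing Proofs in Sections 2 and 3

### A.1 Proof of (1) and Lemma 2.1

For each $\kappa\ge0$, the first equation in (1) has a unique positive solution $\rho(y)$. This solution is continuous and strictly decreasing in $\kappa$, and it tends to $0$ as $\kappa\to\infty$. At $\kappa=0$ we have $\mathbb E\rho=\mathbb Ee^z\ge1$, with equality exactly when $r$ is constant. So a unique $\kappa\ge0$ gives $\mathbb E\rho=1$, and it is positive unless $r$ is constant.

For any policy $\pi$, put $f=\log(\pi/(\pi_t\rho))$. Then $\log(\pi/\pi_t)-z=f-\kappa\rho$, and so

$$
\mathcal L(\pi)-\mathcal L(\pi_t\rho)=\tfrac12\mathbb Ef^2+\kappa\,\mathrm{KL}(\pi_t\rho\,\|\,\pi).
$$

Thus $\pi_t\rho$ is the unique minimizer of $\mathcal L$.

Averaging (1) and using $\mathbb Ez=0$ gives (a). Multiplying (1) by $\tau\rho$ and averaging gives

$$
J(\pi^\star_{t+1})-J(\pi_t)=\tau\,\mathrm{KL}(\pi^\star_{t+1}\,\|\,\pi_t)+\mu\,\mathbb E\rho^2\ge\mu,
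$$

which is (b).

The left side of (1) increases with $\rho$. Hence $\rho$ increases with the reward and equals $M$ on $\mathcal Y^\star$. The bounds on $M$ follow from $\mathbb E\rho=1$, and evaluating (1) on $\mathcal Y^\star$ completes (c). Subtracting (1) at $y$ from (1) on $\mathcal Y^\star$ gives (d). ∎

### A.2 Proof of Theorem 3.1

If $r$ is constant, then $\kappa=\Lambda=0$. Assume from now on that $\kappa>0$. We must show that $\kappa\le\Lambda\le10\kappa$.

**Upper bound on $\kappa$.** Fix $h\ge0$. The function $w(v)=W(\kappa e^v)$ has derivative $w/(1+w)\in(0,1)$. Together with the concavity of $W$, this gives

$$
\kappa=\mathbb E\,w(z)\le\mathbb E\,w(\min\{z,h\})+G_h\le W(\kappa Z_h)+G_h.
$$

Let $s=\kappa-G_h$. We claim that $s\le\log_+Z_h+\sqrt{G_h}$, which is clear if $s\le0$. If $s>0$, the display gives $se^s\le\kappa Z_h$, and hence

$$
s\le\log Z_h+\log(1+G_h/s)\le\log_+Z_h+G_h/s.
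$$

Solving this quadratic inequality proves the claim. Taking the infimum over $h$ gives $\kappa\le\Lambda$.

**Lower bound on $\kappa$.** Set

$$
b=1+1/\kappa,\qquad h=\log b+\kappa b,\qquad m=\min\{\rho,b\}.
$$

By (1), $\min\{z,h\}=\log m+\kappa m$. By the concavity of the logarithm,

$$
(z-h)_+\le(\kappa+1/b)(\rho-b)_+=\frac{\kappa(2+\kappa)}{1+\kappa}\,(\rho-b)_+.
$$

Since $\psi\ge0$ and $\psi'\ge1/(1+\kappa)$ on $[b,\infty)$, we have $(\rho-b)_+\le(1+\kappa)\psi(\rho)$. Lemma 2.1(a) and $\mathbb E\rho=1$ then give $\mathbb E(\rho-b)_+\le\min\{1,\kappa(1+\kappa)\}$. Thus $G_h\le2\kappa$ and $G_h\le(2+\kappa)\kappa^2$. Treating $\kappa\le1$ and $\kappa>1$ separately, we obtain

$$
G_h\le\min\{2\kappa,\,3\kappa^2\}. \tag{8}
$$

It remains to bound $Z_h=\mathbb E[me^{\kappa m}]$. We will use $\mathbb Em\le1$ and $\kappa m\le1+\kappa$.

If $\kappa\ge1/5$, then $\log_+Z_h\le1+\kappa\le6\kappa$. By (8), $\Lambda\le(6+2+\sqrt3)\kappa<10\kappa$.

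Now let $\kappa<1/5$. Then $\kappa m\le6/5$, so $e^{\kappa m}\le1+2\kappa m$ and $Z_h\le1+2\kappa\,\mathbb Em^2$. Also,

$$
\psi(\rho)\ge\psi(m)=\int_1^m\frac{v-1}{v}\,dv\ge\frac{(m-1)^2}{2b}.
$$

It follows that

$$
\mathbb Em^2\le1+\mathbb E(m-1)^2\le1+2b\kappa=3+2\kappa\le3.4.
$$

Hence $\log_+Z_h\le6.8\kappa$, and (8) gives $\Lambda\le(6.8+0.6+\sqrt3)\kappa<10\kappa$. ∎

### A.3 Proof of Proposition 3.2

**(a)** Since $Z_0\le1$, Theorem 3.1 with $h=0$ gives $\mu\le\mathbb E\Delta_++\sqrt{\tau\mathbb E\Delta_+}$.

In the other direction, (1) gives $z_+\le(\rho-1)_++\kappa\rho$. The quantity $\mathbb E(\rho-1)_+$ is the total variation distance between $\pi_t$ and $\pi^\star_{t+1}$. By Pinsker's inequality and Lemma 2.1(a), it is at most $\sqrt{\kappa/2}$. Therefore

$$
\mathbb E\Delta_+\le\mu+\sqrt{\tau\mu/2}. \tag{9}
$$

When $\mu\le\mathbb E\Delta_+$, this implies $\mathbb E\Delta_+-\mu\le\sqrt{\tau\mathbb E\Delta_+}$, and the stated inequality follows.

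Let $r$ be nonconstant and let $\tau\to0$. Then $\mu\to\mathbb E\Delta_+>0$, so $\rho(y)\le1/\mu$ stays bounded. We have $\Delta(y)=\tau\log\rho(y)+\mu\rho(y)$. Any positive limit point of $\rho(y)$ must therefore equal $\Delta(y)/\mathbb E\Delta_+$, and a zero limit point forces $\Delta(y)\le0$. Hence $\rho\to\Delta_+/\mathbb E\Delta_+$.

**(b)** Since $z\le1/\tau$, we have

$$
\kappa\le\log A\le\mathbb E[e^z-1-z]\le\tfrac12e^{1/\tau}\,\mathbb Ez^2 .
$$

For the lower bound, let $u=\log\rho$. Lemma 2.1(d) and $M\ge1$ give $u\ge-1/\tau$. For $v\ge0$ we have $e^v-1-v\ge v^2/2$ and $e^{-v}-1+v\ge v^2/(2+v)$. Hence $u^2\le(2+1/\tau)\psi(\rho)$, and

$$
(2+1/\tau)\kappa\ge\mathbb Eu^2=\mathbb E(z-\kappa\rho)^2\ge\mathbb Ez^2-2\kappa\,\mathbb E[\rho z]\ge\mathbb Ez^2-2\kappa/\tau.
$$

Multiplying both displays by $\tau^2$ proves (b).

**(c)** Take $h=\frac12\log(1/p)$. Then $Z_h\le1+\sqrt p$ and $G_h\le p/\tau$, so Theorem 3.1 gives

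$$
\kappa\le\sqrt p+p/\tau+\sqrt{p/\tau}=(1+o(1))\sqrt{p/\tau}\to0.
$$

Since $1\le M\le1/p$, we have $\kappa M=(1-p)/\tau-\log M\sim1/\tau$. In particular $M\to\infty$. By Lemma 2.1(a),

$$
\kappa\ge p\,\psi(M)\sim pM\sim\frac{p}{\tau\kappa}.
$$

Thus $\kappa\sim\sqrt{p/\tau}$ and $J(\pi^\star_{t+1})=pM\sim\sqrt{p/\tau}$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

We write $\rho_t$, $\mu_t$ and $M_t$ for the quantities of step $t$. Let $R=\max\{L,\ell\}/\min\{L,\ell\}$. Since $R\ge1+\log R$, we have $1\le\Phi\le\max\{L,\ell\}$.

**Upper bound.** The mass of $\mathcal Y^\star$ is multiplied by $M_t\ge1$ at step $t$, so

$$
\sum_t\log M_t\le L. \tag{10}
$$

Put $a=2L/T$. At least $T/2$ of the first $T$ steps have $\log M_t\le a$. At such a step, Lemma 2.1(c) gives $\mu_t\ge e^{-a}(g_t-\tau a)_+$. By Lemma 2.1(b),

$$
(g_{t+1}-\tau a)_+\le(1-e^{-a})(g_t-\tau a)_+.
$$

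At the other steps $g_t$ does not increase. Since $g_0\le1$, this proves (3).

Now let $T\ge\max\{4\tau L/\varepsilon,\,8\Phi\}$ and $v=(1+\log R)/2$. Then $R=e^{2v-1}\ge ve^v$, and therefore

$$
e^{-4L/T}+e^{-4\ell/T}\ge e^{-v}+e^{-v/R}\ge e^{-v}+1-v/R\ge1.
$$

It follows that $1-e^{-2L/T}\le e^{-4\ell/T}$. By (3), $g_T\le\varepsilon/2+\varepsilon^2\le\varepsilon$. This proves the upper bound in (4).

**Lower bound of order $\tau L/\varepsilon$.** Take two responses with rewards $2\varepsilon$ and $0$, and give the first one mass $e^{-L}$. Its log-odds start at $-\log(e^L-1)\le-L/2$. By Lemma 2.1(d), they grow by at most $2\varepsilon/\tau$ per step. They are nonnegative when $g_T\le\varepsilon$. Hence

$$
T^\star\ge\max\{1,\ \tau L/(4\varepsilon)\}. \tag{11}
$$

It remains to show that $T^\star\gtrsim\Phi$. Both constructions below have responses $0,\dots,m$ with rewards $1-b_k$, where $b_m=0$. In each, $T$ denotes the first time at which $g_T\le\varepsilon$.

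**Lower bound when $L\ge\ell$.** By (11), we may assume $\tau\le\varepsilon$. Let $m=\lfloor L\rfloor$. For $k<m$, set

$$
b_k=(2\varepsilon)^{k/m},\qquad \pi_0(k)=2^{-k-1}.
$$

Then $\pi_0(m)=2^{-m}\ge e^{-L}$. Since $\log(1/(2\varepsilon))\ge\ell/2$, for all $k<m$ we have

$$
b_k-b_{k+1}\ge\big(1-e^{-\ell/(2L)}\big)b_k\ge\frac{b_k}{4R}.
$$

Because $\rho_t$ increases with the reward, the inequality $\pi_t(k)\le2\pi_t(k+1)$ persists for all $t$. Consequently,

$$
\frac{g_t}{4R}\le\sum_{k<m}\pi_t(k)\big(|\Delta(k)|+|\Delta(k+1)|\big)\le3\,\mathbb E|\Delta|=6\,\mathbb E\Delta_+.
$$

For $t<T$, both $\tau$ and $\mu_t$ are at most $g_t$. So (9) gives $\mathbb E\Delta_+\le2\sqrt{g_t\mu_t}$, and we obtain

$$
M_t\le g_t/\mu_t\le(48R)^2.
$$

Every suboptimal response has $b_k\ge2\varepsilon$, so $\pi_T(m)\ge1/2$. Therefore $2T\log(48R)\ge(m-1)\log2$. Together with $T^\star\ge1$, this gives $T^\star\gtrsim L/(1+\log R)=\Phi$.

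**Lower bound when $\ell\ge L$.** By (11), we may assume $2\tau L\le\varepsilon\ell$, which implies $2\tau L\le\sqrt\varepsilon$. Let $m=\lceil\ell\rceil$ and $\beta=1-e^{-L/m}\ge1/(4R)$. For $k<m$, set

$$
b_k=(\beta/9)^k,\qquad\pi_0(k)=\beta(1-\beta)^k.
$$

Then $\pi_0(m)=e^{-L}$. We claim that

$$
g_t\ge\beta b_t/2\qquad\text{whenever }t<m\text{ and }\beta b_t/2\ge\sqrt\varepsilon. \tag{12}
$$

Fix such a $t$, and assume inductively that $g_s\ge\beta b_s/2\ge\sqrt\varepsilon$ for all $s<t$. By (10), $\tau\log M_s\le\tau L\le g_s/2$, so Lemma 2.1(c) gives $\mu_sM_s\ge g_s/2$. Applying Lemma 2.1(d) to response $t$, we get

$$
\frac{\rho_s(t)}{M_s}\ge1-\frac{2b_t}{g_s}\ge1-\frac4\beta\Big(\frac\beta9\Big)^{t-s}.
$$

The product of these ratios over $s<t$ is at least $1-4/(9-\beta)\ge1/2$. Since $\rho_s\le M_s$ everywhere,

$$
\frac{\pi_t(t)}{\pi_t(\{t,\dots,m\})}\ge\frac12\cdot\frac{\pi_0(t)}{\pi_0(\{t,\dots,m\})}=\frac\beta2.
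$$

Thus $\pi_t(\{0,\dots,t\})\ge\beta/2$. All responses in this set have $b_k\ge b_t$, which proves (12).

Since $g_T\le\varepsilon<\sqrt\varepsilon$, (12) shows that either $T\ge m\ge\Phi$ or $\beta b_T/2<\sqrt\varepsilon$. In the second case $(\beta/9)^{T+1}<\sqrt\varepsilon$, so $(T+1)\log(36R)\ge\ell/2$. Together with $T^\star\ge1$, this again gives $T^\star\gtrsim\Phi$. ∎

### B.2 Proof of Theorem 4.3

We use a standard consequence of Jensen's and Markov's inequalities. If $\mathbb Ee^{U_\pi}\le1$ for each $\pi$ in a finite set $\Pi$, then

$$
\mathbb E\max_\pi U_\pi\le\log|\Pi|,\qquad\Pr\Big(\max_\pi U_\pi>\log\frac{|\Pi|}\delta\Big)\le\delta. \tag{13}
$$

Inequality (6) follows from the triangle inequality for the vectors $\sqrt{(1-r)\pi}$, since $0\le1-r\le1$.

**The excess loss contains a weighted likelihood.** Let $\widehat{\mathbb E}$ denote the sample average, and define

$$
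f_\pi=\log\frac{\pi}{\pi^\star_{t+1}},\qquad \xi_i=-\frac1{n-1}\sum_{j\ne i}z(y_j).
$$

The $i$-th target in (5) is $z(y_i)+\xi_i$. By (1), the $i$-th residual is $f_\pi(y_i)-\kappa\rho(y_i)-\xi_i$. Hence

$$
\widehat{\mathcal L}(\pi)-\widehat{\mathcal L}(\pi^\star_{t+1})=\widehat{\mathbb E}\big[\tfrac12f_\pi^2-\kappa\rho f_\pi-\xi f_\pi\big]. \tag{14}
$$

At $\pi=\pi_{t+1}$, the left side is at most $\epsilon_{\rm opt}$. Since $\frac12f^2-\xi f\ge-\frac12\xi^2$, it follows that

$$
-\widehat{\mathbb E}[\rho f_{\pi_{t+1}}]\le\frac{\epsilon_{\rm opt}}\kappa+\frac{\widehat{\mathbb E}\xi^2}{2\kappa}. \tag{15}
$$

**The weighted likelihood controls the Hellinger distance.** Fix $\pi$. Since $\rho/M\in(0,1]$, convexity of the exponential gives

$$
\mathbb E\exp\Big(\frac{\rho f_\pi}{2M}\Big)\le1+\frac1M\mathbb E\big[\rho(e^{f_\pi/2}-1)\big]=1-\frac{H^2(\pi,\pi^\star_{t+1})}{2M}.
$$

By independence of the rollouts, (13) applies to

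$$
U_\pi=\frac n{2M}\Big(H^2(\pi,\pi^\star_{t+1})+\widehat{\mathbb E}[\rho f_\pi]\Big).
$$

In terms of these variables, (15) gives

$$
H^2\le\frac{2M}n\max_{\pi\in\Pi_t} U_\pi+\frac{\widehat{\mathbb E}\xi^2}{2\kappa}+\frac{\epsilon_{\rm opt}}\kappa. \tag{16}
$$

**Baseline noise.** Let $\sigma^2=\mathbb Ez^2$. Proposition 3.2(b) says that $\sigma^2/\kappa\le2+3/\tau$. Since $\mathbb E\xi_i^2=\sigma^2/(n-1)\le2\sigma^2/n$, the bound in expectation follows from (13) and (16).

For the bound in probability, let $l=\log(4/\delta)>1$ and $\bar z=\widehat{\mathbb E}z$. The assumption on $n$ gives $l/(\tau n)\le\sigma\sqrt{l/n}$. By Bernstein's inequality, with probability at least $1-\delta/2$,

$$
|\bar z|\le\sigma\sqrt{2l/n}+\frac{2l}{3\tau n}\le\Big(\sqrt2+\frac23\Big)\sigma\sqrt{l/n}.
$$

We have $\xi_i=-\bar z+(z(y_i)-\bar z)/(n-1)$. Also, $\widehat{\mathbb E}(z-\bar z)^2\le1/(4\tau^2)$, because $z$ ranges over an interval of length at most $1/\tau$. On the event above, therefore,

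$$
\widehat{\mathbb E}\xi^2\le\bar z^2+\frac1{\tau^2n^2}\le\frac{6\sigma^2l}n.
$$

Substituting this in (16) and using (13) at level $\delta/2$ completes the proof. ∎

### B.3 Proof of Theorem 4.4

We first bound the regression error of one step. The quantities $\kappa$, $\rho$ and $f_\pi$ now depend on the prompt.

**Lemma B.1 (Regression with small groups).** *Let $Q(\pi)=\mathbb E_{x\sim\mathcal D,\,y\sim\pi_t(\cdot\mid x)}\min\{f_\pi^2,1\}$. Conditionally on the history before step $t$, we have $\mathbb E\,Q(\pi_{t+1})\le8\omega$.*

*Proof.* Fix $\pi$, write $f=f_\pi$, and let $\nu=\min\{\tau/2,\tau^2K\}$. Let $X$ be the excess loss (14) of one group. By Jensen's inequality and symmetry within the group,

$$
\mathbb Ee^{-\nu X}\le\mathbb E\exp\big(-\tfrac\nu2f^2+\nu\kappa\rho f+\nu\xi_1f\big),
$$

where $f$ and $\rho$ are evaluated at $(x,y_1)$.

Given $(x,y_1)$, the variable $\xi_1$ is an average of $K-1$ independent centered variables, each with range at most $1/\tau$. By Hoeffding's lemma and $K\le2(K-1)$,

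$$
\mathbb E\big[e^{\nu\xi_1f}\mid x,y_1\big]\le\exp\Big(\frac{\nu^2f^2}{8\tau^2(K-1)}\Big)\le e^{\nu f^2/4}.
$$

Using $e^{a+b}\le\frac12(e^{2a}+e^{2b})$, we obtain

$$
\mathbb Ee^{-\nu X}\le\tfrac12\,\mathbb Ee^{-\nu f^2/2}+\tfrac12\,\mathbb Ee^{2\nu\kappa\rho f}.
$$

Since $\nu\le1$, the first expectation on the right is at most $1-\nu Q(\pi)/4$. For the second, Lemma 2.1(c) gives $2\nu\kappa\rho\le\mu\rho\le1$. By convexity,

$$
e^{2\nu\kappa\rho f}\le1+2\nu\kappa\rho(e^f-1).
$$

The right side has conditional mean $1$ given $x$, because $\pi$ and $\pi^\star_{t+1}$ both sum to one. Hence $\mathbb Ee^{-\nu X}\le e^{-\nu Q(\pi)/8}$.

The $N$ groups are independent, so (13) applies to

$$
U_\pi=N\nu\big(Q(\pi)/8-\widehat{\mathcal L}(\pi)+\widehat{\mathcal L}(\pi^\star_{t+1})\big).
$$

This gives $\mathbb EQ(\pi_{t+1})/8\le d/(N\nu)+\epsilon_{\rm opt}\le\omega$. ∎

We now draw a test prompt $x\sim\mathcal D$, independent of the training run. Define

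$$
a_t=\sqrt{\pi_t(\mathcal Y^\star_x\mid x)},\qquad
\zeta_t=\Big(\mathbb E_{y\sim\pi_t(\cdot\mid x)}\min\{f_{\pi_{t+1}}^2,1\}\Big)^{1/2},\qquad c=\gamma/8.
$$

Averaging over both $x$ and the training run, we have $\mathbb Ea_0^{-2}=C$ and $\mathbb E\zeta_t^2\le8\omega$.

**A recursion for each prompt.** By Lemma 2.1(c,d) and the inequality $1-v\le-\log v$, every suboptimal response satisfies $\gamma\le(\tau+1)\log(M/\rho)$. Since $\tau\le1$, its ratio obeys $\rho\le Me^{-\gamma/2}\le M(1-\gamma/3)$. The constraint $\mathbb E\rho=1$ then gives

$$
\sqrt M\ge\big(1-\gamma(1-a_t^2)/3\big)^{-1/2}\ge1+\gamma(1-a_t^2)/6.
$$

On $\mathcal Y_x^\star$ we have $\pi_{t+1}=M\pi_te^{f}$, where $f=f_{\pi_{t+1}}$. Moreover, $e^{f/2}\ge1-\min\{|f|,1\}\ge0$. The triangle inequality in $L^2(\pi_t(\cdot\mid x))$ therefore gives $a_{t+1}\ge\sqrt M\,(a_t-\zeta_t)_+$. Since $a(1-a^2)\ge\frac34\min\{a,1-a\}$ on $[0,1]$, we conclude that

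$$
a_{t+1}\ge a_t+c\min\{a_t,1-a_t\}-2\zeta_t. \tag{17}
$$

**Exceptional events.** Let $S=\lfloor T/2\rfloor$. By Cauchy–Schwarz, $\mathbb E[\zeta_t/a_0]\le\sqrt{8C\omega}$. Markov's inequality gives

$$
\begin{aligned}
\Pr\big(a_0<(1+c)^{-S}\big)&\le C(1+c)^{-2S}\le Ce^{-cS},\\
\Pr\Big(\sum_{t<T}2\zeta_t(1+c)^{-t-1}>\frac{a_0}2\Big)&\le\frac4c\sqrt{8C\omega},\\
\Pr\Big(\max_{t<T}\zeta_t>\frac c4\Big)&\le\frac{128\,T\omega}{c^2}.
\end{aligned}
$$

**Convergence outside these events.** Suppose that none of the three events occurs. As long as $a_s<1/2$ for all $s<t$, unrolling (17) gives $a_t\ge(1+c)^ta_0/2$. Hence $a_t\ge1/2$ for some $t\le S$.

Whenever $a_t\ge1/2$, (17) gives

$$
1-a_{t+1}\le(1-c)(1-a_t)+2\zeta_t\le1/2.
$$

This recursion therefore holds at every later step, and

$$
1-a_T\le(1-c)^S+2\sum_{t<T}(1-c)^{T-1-t}\zeta_t.
$$

The right side has expectation at most $e^{-cS}+2\sqrt{8\omega}/c$. The suboptimality of $\pi_T$ at $x$ is at most $1-a_T^2\le\min\{1,2(1-a_T)\}$. Adding the three probabilities and using $C\ge1$ proves the theorem. ∎

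### B.4 Proof of Theorem 4.5

Take $V=\lfloor C/(8\varepsilon)\rfloor\ge4$ responses, and let $\pi_0$ be uniform. Take $m=\lfloor d/\log V\rfloor\ge1$ hard prompts, each with probability $4\varepsilon/m$. One further prompt carries the remaining probability, and all of its responses have reward $1$.

Let $\mathcal R$ consist of all such rewards with exactly one correct response on each hard prompt. Then $\log|\mathcal R|=m\log V\le d$, and the coverage is at most $1+4\varepsilon V\le C$.

Draw $r$ uniformly from $\mathcal R$ and fix a hard prompt $j$. Let $n_j$ be the number of rollouts that it receives. Because the group size is fixed, $n_j$ depends only on the prompt sequence, and $\mathbb En_j=4\varepsilon n/m$.

Condition on the prompt sequence, the learner's internal randomness and the correct responses to the other prompts. The correct response to $j$ is still uniform. Consider the run in which every query at $j$ returns $0$. This run queries at most $n_j$ responses at $j$ and outputs a fixed policy. Unless one of the queried responses is correct, the true run is identical to it. The conditional expected reward of the output at $j$ is therefore at most $(n_j+1)/V$.

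If $n<mV/(8\varepsilon)$, then $(\mathbb En_j+1)/V<3/4$ for every $j$. The expected error, averaged over $r$, then exceeds $4\varepsilon\cdot\frac14=\varepsilon$. Any learner with the stated guarantee must therefore have

$$
n\ge\frac{mV}{8\varepsilon}\gtrsim\frac{Cd}{\varepsilon^2\log(C/\varepsilon)}. \qquad ∎
$$
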